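# Goodness-of-fit testing in noisy quantum homodyne tomography: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the testing rates stated by Meziani (2008) for quantum homodyne tomography. Its main tools are Mehler's formula and Markov's inequality. The original statement turns out to be false for part of its parameter range. We prove it for the original test wherever it is true, and disprove it elsewhere. With a frequency cut-off in the pattern functions, the same proof gives the stated rates on the whole range, with unchanged bandwidths and thresholds.

**AMS subject classifications:** Primary 62G10, 62G20; secondary 81V80.
**Keywords and phrases:** Density matrix, goodness-of-fit test, Mehler's formula, pattern functions, quantum homodyne tomography.

Homodyne measurements give indirect and noisy information on the quantum state of a light pulse. To decide from such data whether a source emits a prescribed state, Meziani [11] proposed a test and stated its rates in two theorems. The argument there depends on delicate estimates of individual pattern functions. Here one Gaussian integral bounds all of these functions at once, and the test is then analysed with the triangle inequality. Section 1 collects the classical formulas we use. Section 2 sets out the problem and discusses earlier work. Section 3 states the results, including the necessary correction, and Section 4 proves them.

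## 1. Physical background

### *1.1. States and quadratures*

A state $\rho$ is a positive operator of trace one on $\mathbb L_2(\mathbb R)$. The position and momentum operators $\mathbf Q$ and $\mathbf P$ generate the unitaries

$$
\big(e^{i(u\mathbf Q+v\mathbf P)}\psi\big)(x)=e^{iu(x+v/2)}\psi(x+v). \tag{1}
$$

An ideal measurement of $\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi$ returns a random variable with characteristic function $\chi_\rho(t,\phi)=\operatorname{Tr}(\rho e^{it\mathbf X_\phi})$.

### *1.2. Fock basis*

Let $(\psi_k)_{k\ge0}$ be the orthonormal Hermite functions. We identify $\rho$ with the matrix $\rho_{j,k}=\langle\psi_j,\rho\psi_k\rangle$ and write $\|\rho\|_2^2=\sum_{j,k}|\rho_{j,k}|^2$. The matrix $\rho^N$ keeps the entries with $j,k<N$ and is zero elsewhere. Conjugation by the unitary $\psi_k\mapsto e^{ik\phi}\psi_k$ takes $\mathbf Q$ to $\mathbf X_\phi$, so

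$$
e_{j,k}(t,\phi):=\langle\psi_k,e^{it\mathbf X_\phi}\psi_j\rangle
=e^{i(k-j)\phi}\int\psi_j(x)\psi_k(x)e^{itx}\,dx. \tag{2}
$$

We have $|e_{j,k}|\le1$, and $\chi_\rho=\sum_{j,k}\rho_{j,k}e_{j,k}$ when the entries of $\rho$ are summable.

We quote two classical identities (see [7, Chapter 1]). The first is **Mehler's formula**: for $0<z<1$ and $a=(1-z)/(1+z)$,

$$
\sum_{j\ge0}z^j\psi_j(x)\psi_j(y)=\frac{1}{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{a(x+y)^2}{4}-\frac{(x-y)^2}{4a}\Big). \tag{3}
$$

The second expresses (2) through Laguerre polynomials: for $j\ge k$,

$$
\int\psi_j(x)\psi_k(x)e^{-itx}\,dx=(-i)^{j-k}\sqrt{\frac{2^{k-j}k!}{j!}}\;t^{j-k}e^{-t^2/4}L_k^{j-k}(t^2/2). \tag{4}
$$

## 2. Problem formulation

### *2.1. Statistical model*

We observe $n$ independent copies $(Y_\ell,\Phi_\ell)$ of $(Y,\Phi)$, where $\Phi$ is uniform on $[0,\pi]$ and

$$
Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi .
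$$

Here $X$ is the result of an ideal measurement at phase $\Phi$, the noise $\xi$ is an independent standard Gaussian, and $\eta\in\,]1/2,1]$ is known. Put $Z=Y/\sqrt\eta$ and $\gamma=(1-\eta)/(4\eta)\in[0,1/4[$. Then $Z=X+\sqrt{2\gamma}\,\xi$ and

$$
E_\rho\big[e^{itZ}\mid\Phi=\phi\big]=e^{-\gamma t^2}\chi_\rho(t,\phi). \tag{5}
$$

For $B,L>0$ and $0<r\le2$, the unknown state lies in

$$
\mathcal R(B,r,L)=\big\{\rho\text{ state}:\ |\rho_{j,k}|\le Le^{-B(j+k)^{s}}\big\},\qquad s:=r/2 .
$$

### *2.2. Statistical tests*

Given $\tau\in\mathcal R(B,r,L)$, we test $H_0:\rho=\tau$ against

$$
H_1(\mathcal C,\varphi_n):\quad\rho\in\mathcal R(B,r,L),\quad\|\rho-\tau\|_2\ge\mathcal C\varphi_n .
$$

A statistic $M_n$ and a constant $c>0$ define the test $\Omega_n=\mathbb 1(|M_n|>c\varphi_n^2)$. Its total error is

$$
R_n(c,\mathcal C)=P_\tau[\Omega_n=1]+\sup_{\rho\in H_1(\mathcal C,\varphi_n)}P_\rho[\Omega_n=0].
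$$

**Definition 1** ([11])**.** *The procedure achieves the rate $\varphi_n$ if, for each $\lambda\in\,]0,1[$, there is $\mathcal C^*>0$ such that $\limsup_nR_n(\mathcal C^*,\mathcal C)\le\lambda$ for all $\mathcal C>\mathcal C^*$.*

We shall establish the stronger property

$$
R_n(c,\mathcal C)\to0\quad\text{whenever }\ \mathcal C^2>c>0. \tag{6}
$$

It gives Definition 1 with $\mathcal C^*=1$ for every $\lambda$.

### *2.3. Outline of results*

The proof in [11] treats three regimes separately, using a variance decomposition of a U-statistic. Its analytic input is taken from Aubry, Butucea and Meziani [2]: a uniform bound on the quadrature densities, and norm bounds on the pattern functions. The latter rest on a comparison argument for Laguerre's differential equation and on fine uniform inequalities for Laguerre polynomials. We know of no other proof of the theorems of [11], and we use none of these ingredients.

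Our tools have the following origins.

- The integral representation of the pattern functions is due to D'Ariano, Leonhardt and Paul [5], and their Laguerre form to Richter [12].
- The frequency cut-off was introduced in [2] for $\eta\le1/2$.
- For $\eta=1$, polynomial bounds on the matrix of pattern functions go back to Artiles, Gill and Guţă [1]; see also [8]. We reprove what we need.
- Deducing Gaussian decay from Mehler's formula is a standard device for Hermite expansions, recalled for instance in [9].
- Reducing a test to an estimator is folklore. Finer analyses of quadratic tests under convolution can be found in Butucea [3].

It has long been observed that the statistical errors grow rapidly with the photon number when $\eta<1$ [6]. Proposition 3 shows that this growth exceeds the bound in [11, Lemma 1] and [2, Lemma 5], a conflict we have not seen reported. Theorem 3 shows that it affects the conclusions of [11] as well. That counterexample uses the Chapman–Robbins argument [4] and the usual fourth-moment count for degenerate U-statistics, as in [10]. It is not needed for the upper bounds.

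## 3. Testing procedure and results

### *3.1. Pattern functions*

For $T\in\,]0,\infty]$ define

$$
F_{j,k}(x,\phi)=\frac12\int_{|t|\le T}|t|\,e^{\gamma t^2+itx}\,\overline{e_{j,k}(t,\phi)}\,dt=:f_{j,k}(x)\,e^{-i(k-j)\phi}. \tag{7}
$$

The integral converges absolutely because $\gamma<1/4$, and $f_{j,k}=f_{k,j}$ is real. By (4), the choice $T=\infty$ gives exactly the functions $f^\eta_{j,k}$ of [11, (8) and (15)].

Let $d\mu=|t|\,dt\,d\phi/(2\pi)$ on $\mathbb R\times[0,\pi]$. The upper bounds rest on the following lemma, whose first assertion is Moyal's identity.

**Lemma 1.** *The functions $e_{j,k}$ are orthonormal in $\mathbb L_2(\mu)$, and for every $b>0$,*

$$
\sum_{j,k\ge0}e^{-2b(j+k)}|e_{j,k}(t,\phi)|^2=\frac{e^{-t^2\tanh(b)/2}}{1-e^{-4b}}. \tag{8}
$$

*Proof.* Put $(u,v)=(t\cos\phi,t\sin\phi)$. Then $d\mu=du\,dv/(2\pi)$, and (1) gives

$$
e_{j,k}=\int e^{iuy}\psi_j(y+v/2)\,\psi_k(y-v/2)\,dy .
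$$

Orthonormality follows from Plancherel's theorem in $u$ and the area-preserving substitution $(y,v)\mapsto(y+v/2,\,y-v/2)$.

Now take $z=e^{-2b}$ in (3), so that $a=\tanh b$. The series converges in $\mathbb L_2(\mathbb R^2)$, so we may square it and integrate term by term against $e^{it(x-y)}$. By (2), the left side becomes the sum in (8). In the variables $x+y$ and $x-y$, the right side becomes

$$
\frac{1}{2\pi(1-z^2)}\sqrt{2\pi/a}\,\sqrt{2\pi a}\;e^{-at^2/2}=\frac{e^{-at^2/2}}{1-z^2}.\qquad\square
$$

### *3.2. Testing procedure*

Let $F$ be the Hermitian matrix $(F_{j,k})_{j,k<N}$, extended by zeros. Put $V_\ell=F(Z_\ell,\Phi_\ell)-\tau^N$ and, with the Hilbert–Schmidt inner product,

$$
M_n=\frac1{n(n-1)}\sum_{\ell\ne m}\langle V_\ell,V_m\rangle .
$$

For $T=\infty$ this is the statistic of [11]. We also consider the cut-off

$$
T_N=\sqrt{8N+4BN^{s}} .
$$

The bandwidths and rates are those of [11].

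**(a)** For $\eta=1$ and $0<r\le2$ (Theorem 1-(1) of [11]):

$$
N_*=\Big(\frac{\log n+(\log\log n)^2}{4B}\Big)^{2/r},\qquad\varphi_n^2=n^{-1/2}(\log n)^{\frac{17}{6r}} .
$$

**(b)** For $\eta<1$ and $r=2$ (Theorem 1-(2) of [11]):

$$
N_*=\frac{\log n+\frac83\log\log n}{4(4\gamma+B)},\qquad\varphi_n^2=(\log n)^{\frac{12\gamma-B}{3(4\gamma+B)}}\,n^{-\frac{B}{2(4\gamma+B)}}=(\log n)\,e^{-2BN_*}.
$$

**(c)** For $\eta<1$ and $0<r<2$ (Theorem 2 of [11]):

$$
16\gamma N_*+4BN_*^{s}=\log n,\qquad\varphi_n^2=N_*^{2-s}e^{-2BN_*^{s}} .
$$

Let $N$ be any integer with $|N-N_*|\le1$. Substitution shows that, in all three cases,

$$
N^{2-s}e^{-2BN^s}=O(\varphi_n^2). \tag{9}
$$

In cases (b) and (c) we also have $N\asymp\log n$ and

$$
n\varphi_n^2\asymp N^{\alpha}e^{16\gamma N+2BN^s}, \tag{10}
$$

where $\alpha=-5/3$ in case (b) and $\alpha=2-s$ in case (c).

### *3.3. Properties of the estimator*

We study $M_n$ through the empirical mean $\hat\rho=n^{-1}\sum_\ell F(Z_\ell,\Phi_\ell)$ and the two numbers

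$$
K=\sup_{x,\phi}\|F(x,\phi)\|_2,\qquad\beta=\sup_{\rho\in\mathcal R(B,r,L)}\|E_\rho\hat\rho-\rho\|_2 .
$$

Set

$$
q=\frac1{2\eta-1}=\frac{1+4\gamma}{1-4\gamma},\qquad B_\eta=\log q-8\gamma .
$$

For $\eta<1$ we have $B_\eta=2(\operatorname{artanh}(4\gamma)-4\gamma)>0$. Note also that $e^{2b}>q$ is equivalent to $\tanh b>4\gamma$.

**Proposition 1.** *If $e^{2b}>q$, then for every $T$,*

$$
K\le\frac{2e^{2bN}}{(\tanh b-4\gamma)\sqrt{1-e^{-4b}}}. \tag{11}
$$

*If $\gamma>0$ and $T<\infty$, then also $K\le Ne^{\gamma T^2}/(2\gamma)$.*

**Proposition 2.** *For $T=\infty$ and for $T=T_N$, we have $\beta^2=O(N^{2-2s}e^{-2BN^s})$.*

The next proposition serves only for the counterexample.

**Proposition 3.** *Let $\eta<1$ and $T=\infty$. Then $|f_{k,k}(0)|=2q^k/(1-4\gamma)$. Moreover, for each $\tau\in\mathcal R(B,r,L)$ there is $c_0>0$ such that, for large $k$,*

$$
\operatorname{Var}_\tau f_{k,k}(Z)\ge c_0\,q^{2k}/\sqrt k .
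$$

**Remark 1.** Since $q^2>e^{16\gamma}$, the value at $0$ contradicts the bound $\sum_{j,k\le N}\|f_{j,k}\|_\infty^2=O(N^{-2/3}e^{16\gamma N})$ of [11, Lemma 1]. The error arises in the proof of [2, Lemma 5]. There the frequencies $|t|>2\sqrt{j+k+1}$ are taken to contribute the same order as the others, whereas they contribute exponentially more.

### *3.4. Main results*

**Theorem 1** (original test)**.** *Let $T=\infty$. Then (6) holds in case (a), and in case (b) when $B>B_\eta$.*

**Theorem 2** (test with cut-off)**.** *Let $T=T_N$. Then (6) holds in cases (a), (b) and (c), for all $B,L>0$.*

**Theorem 3** (failure of the original test)**.** *Let $T=\infty$. In case (b) with $B\le B_\eta$, and in case (c), we have for every $\tau\in\mathcal R(B,r,L)$ and every $c>0$*

$$
\liminf_{n\to\infty}P_\tau\big[|M_n|>c\varphi_n^2\big]\ge\frac1{15}.
$$

Thus the theorems of [11] cannot be proved in full as printed. Theorem 1 covers exactly the parameters for which they hold, and Theorem 2 recovers all their rates without restriction. At the efficiency $\eta=0.9$ used in the simulations of [11], we have $B_\eta=\log(5/4)-2/9\approx0.00092$, so the condition in case (b) is mild. However, $B_\eta\to\infty$ as $\eta\downarrow1/2$.

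Since (6) allows $\mathcal C$ to be arbitrarily small, the rates $\varphi_n$ admit no matching minimax lower bound. In particular, the optimality suggested in [11, Section 3.4] does not hold.

## 4. Proof

### *4.1. Proof of the Theorems*

**Proof of Theorems 1 and 2.** Proposition 2 and (9) give $\beta=o(\varphi_n)$. Proposition 1 gives $K^2=o(n\varphi_n^2)$, as follows.

- In case (a), take $b=1/N$ in (11). Then $K^2=O(N^3)$, which is bounded by a power of $\log n$.
- In case (b) with $B>B_\eta$, choose $b$ with $\log q<2b<8\gamma+B$. Then $K^2=O(e^{4bN})$, and (10) applies.
- In cases (b) and (c) with $T=T_N$, we have $K^2=O(N^2e^{16\gamma N+8\gamma BN^s})$. Since $8\gamma<2$, (10) applies again.

By independence of the observations,

$$
E_\rho\|\hat\rho-\rho\|_2^2\le\beta^2+K^2/n=o(\varphi_n^2)
$$

uniformly on $\mathcal R(B,r,L)$. Fix $0<\varepsilon<\mathcal C/2$. By Markov's inequality, the event $A=\{\|\hat\rho-\rho\|_2\le\varepsilon\varphi_n\}$ has $P_\rho$-probability tending to one, uniformly in $\rho$.

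The mean of the $V_\ell$ is $\hat\rho-\tau^N$. Expanding its squared norm gives

$$
M_n=\|\hat\rho-\tau^N\|_2^2-\frac1{n(n-1)}\sum_{\ell=1}^n\|F(Z_\ell,\Phi_\ell)-\hat\rho\|_2^2 .
$$

The subtracted term lies between $0$ and $K^2/(n-1)=o(\varphi_n^2)$. Also $\|\tau-\tau^N\|_2\le\beta=o(\varphi_n)$, because $E_\tau\hat\rho$ vanishes outside the block $j,k<N$. Hence, for large $n$, on the event $A$,

$$
|M_n|\le(4\varepsilon^2+\varepsilon)\varphi_n^2\ \text{ under }H_0,\qquad
M_n\ge\big((\mathcal C-2\varepsilon)^2-\varepsilon\big)\varphi_n^2\ \text{ under }H_1(\mathcal C,\varphi_n).
$$

If $0<c<\mathcal C^2$ and $\varepsilon$ is small enough, the test is therefore correct on $A$. This proves (6). $\square$

**Proof of Theorem 3.** We work under $P_\tau$. The $V_\ell$ are centred, by (12) below, and $\|V_\ell\|_2\le2K$. The variables $h_{\ell m}=\langle V_\ell,V_m\rangle$ are real because the $V_\ell$ are Hermitian. Put $v=(Eh_{12}^2)^{1/2}$. Writing $V$ for $V_1$, independence gives

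$$
v^2=\sum_{j,k,j',k'}\big|E[V_{j,k}\overline{V_{j',k'}}]\big|^2\ge\big(\operatorname{Var}_\tau f_{N-1,N-1}(Z)\big)^2 .
$$

By Proposition 3, $v\ge c_1q^{2N}N^{-1/2}$ for some $c_1>0$. By (10), for some $c_2>0$,

$$
\frac{v}{n\varphi_n^2}\ge c_2\,N^{-\alpha-1/2}e^{2B_\eta N-2BN^s}\longrightarrow\infty .
$$

The divergence holds in case (c) because $s<1$. It holds in case (b) because $B\le B_\eta$ and $-\alpha-1/2=7/6$.

Let $S=\sum_{\ell<m}h_{\ell m}=\binom n2M_n$. Then $ES^2=\binom n2v^2$, so $\theta_n:=c^2\varphi_n^4/EM_n^2\to0$.

In the expansion of $ES^4$, a term vanishes if some index occurs only once. The terms with at most three distinct indices contribute $O(n^3K^8)$. Each set of four indices carries $18$ terms of the form $h_{12}^2h_{34}^2$ and $72$ of the form $(h_{12}h_{34})(h_{23}h_{14})$. By Cauchy–Schwarz and independence, each of these has expectation at most $v^4$. Thus

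$$
ES^4\le90\binom n4v^4+O(n^3K^8).
$$

By (11), $K^8/(nv^4)=O\big(N^2(e^{2b}/q)^{8N}/n\big)$. Since $N\asymp\log n$, this tends to zero if we fix $b$ with $e^{2b}$ slightly larger than $q$. Therefore $EM_n^4\le(15+o(1))(EM_n^2)^2$. The Paley–Zygmund inequality now gives

$$
P_\tau\big[|M_n|>c\varphi_n^2\big]=P_\tau\big[M_n^2>\theta_nEM_n^2\big]\ge(1-\theta_n)^2\,\frac{(EM_n^2)^2}{EM_n^4}\ge\frac1{15}-o(1).\qquad\square
$$

### *4.2. Proof of the Propositions*

**Proof of Proposition 1.** By (7) and the triangle inequality,

$$
\|F(x,\phi)\|_2\le\frac12\int_{|t|\le T}|t|\,e^{\gamma t^2}\Big(\sum_{j,k<N}|e_{j,k}(t,\phi)|^2\Big)^{1/2}dt .
$$

Since $j+k<2N$, identity (8) bounds the square root by $e^{2bN}(1-e^{-4b})^{-1/2}e^{-t^2\tanh(b)/4}$. Integrating over $\mathbb R$ gives (11). The square root is also at most $N$, which gives the second bound. $\square$

**Proof of Proposition 2.** By (5), (7) and Fubini's theorem,

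$$
E_\rho F_{j,k}(Z,\Phi)=\int_{|t|\le T}\chi_\rho\,\overline{e_{j,k}}\,d\mu=\rho_{j,k}-\int_{|t|>T}\chi_\rho\,\overline{e_{j,k}}\,d\mu, \tag{12}
$$

where the second equality uses orthonormality. Bessel's inequality bounds $\|E_\rho\hat\rho-\rho^N\|_2$ by the $\mathbb L_2(\mu)$-norm of $\chi_\rho\mathbb 1_{|t|>T}$. The norm of $\chi_\rho-\chi_{\rho^N}$ equals $\|\rho-\rho^N\|_2$. Hence

$$
\|E_\rho\hat\rho-\rho\|_2\le2\|\rho-\rho^N\|_2+\Big(\int_{|t|>T}|\chi_{\rho^N}|^2\,d\mu\Big)^{1/2}. \tag{13}
$$

For $p\ge0$, comparison with an integral and l'Hôpital's rule give

$$
\sum_{m\ge x}m^pe^{-2Bm^s}=O(x^{p+1-s}e^{-2Bx^s}).
$$

Applying this with $p=0$ and then with $p=1-s$, we get

$$
\|\rho-\rho^N\|_2^2\le2L^2\sum_{j\ge N}\sum_{m\ge j}e^{-2Bm^s}=O(N^{2-2s}e^{-2BN^s}).
$$

This settles the case $T=\infty$.

For $T=T_N$, take $b=B(2N)^{s-1}$, so that $|\rho_{j,k}|\le Le^{-b(j+k)}$ for $j,k<N$. By Cauchy–Schwarz, $|\chi_{\rho^N}|^2$ is at most $L^2N^2$ times the sum in (8). Therefore

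$$
\int_{|t|>T_N}|\chi_{\rho^N}|^2\,d\mu\le\frac{L^2N^2}{(1-e^{-4b})\tanh b}\;e^{-T_N^2\tanh(b)/2}.
$$

The prefactor is $O(N^4)$, and

$$
\lim_{N\to\infty}\frac{T_N^2\tanh(b)/2}{2BN^s}=
\begin{cases}
2^s,&s<1,\\[2pt]
(2+B)\tanh(B)/B,&s=1.
\end{cases}
$$

Both limits exceed $1$. For the second, use $\tanh B\ge B/(1+B)$, which is equivalent to $e^{2B}\ge1+2B$. So the integral in (13) is $o(e^{-2BN^s})$, uniformly in $\rho$. $\square$

**Proof of Proposition 3.** Let $\sigma\ge0$ and $p=\frac12-2\gamma+\sigma^2$, and let $\xi$ be standard Gaussian. By (4), (7) and the substitution $u=t^2/2$,

$$
Ef_{k,k}(\sigma\xi)=\int_0^\infty e^{-pu}L_k(u)\,du=\frac{(p-1)^k}{p^{k+1}} .
$$

The last equality follows by integrating $L_k(u)=\sum_i\binom ki(-u)^i/i!$ term by term. Taking $\sigma=0$ gives the first assertion.

Now take $\sigma^2=1/k$, and let $g$ be the density of $\sigma\xi$. Then $(1-p)/p=q(1+O(1/k))$, so $|\int f_{k,k}\,g|\asymp q^k$. Since $(x-X)^2\le2x^2+2X^2$, the density $w$ of $Z$ under $\tau$ satisfies, for some $c_3>0$,

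$$
w(x)=(4\pi\gamma)^{-1/2}E_\tau e^{-(x-X)^2/(4\gamma)}\ge c_3\,e^{-x^2/(2\gamma)} .
$$

As $g(x)^2=ke^{-kx^2}/(2\pi)$, it follows that $\int g^2/w=O(\sqrt k)$. By Cauchy–Schwarz, for some $c_4>0$ and large $k$,

$$
E_\tau f_{k,k}(Z)^2\ge\frac{\big(\int f_{k,k}\,g\big)^2}{\int g^2/w}\ge c_4\,\frac{q^{2k}}{\sqrt k}.
$$

Finally, $E_\tau f_{k,k}(Z)=\tau_{k,k}\in[0,1]$ by (12). Since $q>1$, the variance bound follows. $\square$
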